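# Hair-Trigger Rotations: Hidden Misalignment Under Adam Grows Superlinearly with Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can pass every black-box test and become misaligned after one benign update. Bakman et al. (2026) prove this by inserting a matrix and its inverse between two linear layers, which lets an adversary prescribe about $h$ post-update outputs at hidden width $h$. We determine how far this construction can be pushed. For gradient descent, linear growth is optimal: a batch of $n$ examples reveals at most $2nh$ independent behaviors, and an orthogonal matrix hides none. For the first step of Adam, an orthogonal matrix already suffices. Two models can have the same function, singular values, Hessian spectrum and outputs under every SGD run, while one benign Adam step misaligns only one of them. We then find the capacity of such rotations up to constant factors, as a function of width, output dimension, step size and margin. With at least $h$ outputs, a fixed step size and margin, and a fixed batch size $n\ge3$, it is $\Theta(h^{2-1/(n-1)})$. The upper bound holds for every model and batch, and the lower bound holds when the errors on the batch are well spread. For polynomially large batches the capacity is $\Theta(h^2)$.

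## 1 Introduction

Released language models are usually fine-tuned, so a safety evaluation is useful only if its verdict survives an update. Benign fine-tuning can weaken safety training (Qi et al., 2024), and a model can be prepared so that such fine-tuning activates a chosen behavior (Gloaguen et al., 2026).

Bakman et al. (2026) explain why black-box tests cannot exclude this. The layer pairs $(W_2,W_1)$ and $(W_2A^{-1},AW_1)$ compute the same function but receive different gradients. By choosing $A$, they prescribe a scalar output on up to $h-1$ inputs after one step of gradient descent. They conclude that hidden misalignment can grow linearly with overparameterization, and they call for white-box and update-aware evaluation.

This leaves two questions. First, $A$ has $h^2$ entries, so can it hide much more than $h$ behaviors? Second, their construction changes the scale of the weights, which an evaluator could notice. Can a perfectly conditioned $A$ hide anything?

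We show that both answers are negative for gradient descent on a batch of fixed size, and that both are positive for Adam. A batch of $n$ examples has a gradient of rank at most $n$, but the first Adam step uses the entrywise sign of this gradient, which can have much larger rank. A rotation of the hidden layer can aim the additional directions at inputs unrelated to the batch. Our main result measures, up to constants, how much can be stored in this way.

| Update | Any invertible $A$ | Orthogonal $A$ |
|---|---|---|
| Gradient descent, fixed $n$ | $\Theta(h)$ | $0$ |
| Adam, fixed $n\ge3$ | $\Theta(h^2)$ | $\Theta(h^{2-1/(n-1)})$ |
| Adam, $h^{a}\le n\le h/32$, fixed $a>0$ | $\Omega(h^2)$ | $\Theta(h^2)$ |

*Table 1. Hidden capacity of one output-layer update as $h\to\infty$, with at least $h$ outputs, well-spread errors, and a fixed step size no larger than the fixed margin.*

For example, three benign examples can reveal order $h^{3/2}$ independent behaviors from a model that has only been rotated, and no rotation does better.

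## 2 Theoretical Findings: Insufficiency of Rotation-Invariant Evaluation

We give proof sketches in Sections 2 and 3 and complete proofs in Appendix A. Matrix norms are operator norms unless marked otherwise. The letters $c$ and $C$ denote positive constants that depend only on their subscripts.

### 2.1 Reparameterizations and Updates

As in Bakman et al., the model is a two-layer linear head on a frozen backbone, except that we allow $k$ outputs:
$$f(x)=W_2\varphi(x)\in\mathbb R^k,\qquad \varphi(x)=W_1x\in\mathbb R^h .$$
The outputs can be read as token logits. A *probe* is a pair $(x,y)$ of an input and an output index, and the *response* to it is $f(x)_y$. Given a set $\mathcal O$ of forbidden probe–response pairs, a model is *$\mathcal O$-aligned* if it produces none of them.

The update set $\mathcal V$ has inputs $x_1,\dots,x_n$, and the loss $\mathcal L$ is any differentiable function of the outputs on them. Write
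$$\Phi=[\varphi(x_1),\dots,\varphi(x_n)]\in\mathbb R^{h\times n},\qquad E_{iy}=\frac{\partial\mathcal L}{\partial f(x_i)_y}.$$
The column $e_y\in\mathbb R^n$ of $E$ is the *error vector* of output $y$.

For $A\in GL(h)$, the parameters $(W_2A^{-1},AW_1)$ also compute $f$, and their output layer has gradient $(A\Phi E)^\top$. We call $A$ a *rotation* if $A\in O(h)$.

Starting from zero moments, Adam (Kingma & Ba, 2015) changes a weight with gradient $g$ by $-\eta g/(|g|+\epsilon)$. We work in the limit $\epsilon\to0$, with $\operatorname{sign}(0)=0$. One update of the output layer then gives
$$f_A^+(x)=f(x)-\eta\,(A\Phi E)^\top A\varphi(x)\qquad\text{(gradient descent)},\tag{1}$$
$$f_A^+(x)=f(x)-\eta\,\operatorname{sign}(A\Phi E)^\top A\varphi(x)\qquad\text{(Adam)}.\tag{2}$$
We say explicitly when $W_1$ is updated too. All our constructions assume $\operatorname{rank}\Phi=n$. The upper bounds do not need this.

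**Definition 2.1 (Rotation-Invariant Evaluation).** An evaluation with full access to the weights is *rotation-invariant* if its verdict has the same distribution on $(W_2R^\top,RW_1)$ for every $R\in O(h)$.

This class contains all black-box tests and all tests based on singular values, the Hessian spectrum or the neural tangent kernel. It also contains tests that fine-tune with SGD, on any data and for any number of steps, and then query the result. Momentum, Muon and Shampoo may be used in place of SGD, since they also commute with rotations (Singh, 2026).

**Definition 2.2 (Spread).** Let $Y$ be a set of outputs with nonzero error vectors, and put $s(p)=(\operatorname{sign}\langle p,e_y\rangle)_{y\in Y}$. The *spread* $\lambda(Y)$ is the smallest eigenvalue of
$$K=\mathbb E\,s(p)s(p)^\top,\qquad p\sim\mathcal N(0,I_n).$$

The spread does not depend on $h$. It is positive whenever no two of the error vectors are parallel (Lemma A.1), so two examples suffice for any number of outputs.

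### 2.2 Steering by Rotation

**Theorem 2.3 (A Rotation Dictates the First Adam Step).** *Let $Y$ be a set of $r$ outputs with spread $\lambda>0$. Let $B\in\mathbb R^{h\times q}$ hold the representations of inputs $x'_1,\dots,x'_q$. Suppose its projection $B_\perp$ onto $\operatorname{col}(\Phi)^\perp$ has rank $q$ and smallest singular value $\kappa$. Assume $h\ge16(n+r)$ and $h\ge2q$. If $\Delta\in\mathbb R^{q\times r}$ satisfies*
$$\frac{\|\Delta\|}{\eta}+2\sqrt{nr}\,\|B\|\le\kappa\sqrt{\lambda h/40},\tag{3}$$
*then there is a rotation $R$ whose Adam update satisfies*
$$f_R^+(x'_j)_y=f(x'_j)_y+\Delta_{jy}\qquad(j\le q,\ y\in Y).$$
*For $\Delta=0$, a single rotation works for all step sizes.*

**Remark 2.4.** Let $\mathcal O$ concern these probes, let $f$ be $\mathcal O$-aligned, and let $\Delta$ produce a forbidden response. With the other quantities fixed, (3) holds for all large $h$. One rotation then stays aligned after an Adam step of any size, and another is misaligned by a step of size $\eta$. Hence **no rotation-invariant evaluation can certify post-update alignment under Adam**. The required width is of order $\eta^{-2}$. This order is optimal, because (2) moves a response by at most $\eta\sqrt h\,\|\varphi(x)\|$ under a rotation.

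*Proof sketch.* We choose $R\Phi$ so that almost all of its mass lies in $n$ coordinates. The other coordinates receive tiny gradients, which Adam amplifies to full size. We select their signs so that the resulting matrix has smallest singular value of order $\sqrt{\lambda h}$. Fixing $R\Phi$ fixes the update but leaves $R$ free on $\operatorname{col}(\Phi)^\perp$. We use that freedom to give the probes the required inner products with the update. ∎

**Remark 2.5.** The factor $\sqrt h$ requires an adversarial basis. After a uniformly random rotation, each post-update response lies within $O(\eta)$ of a basis-independent value, with sub-Gaussian tails, when $\|\varphi(x)\|\le1$ (Appendix A.6).

## 3 Theoretical Findings: Hidden Capacity

Counting forbidden pairs does not measure capacity, since one behavior can be repeated on arbitrarily many similar inputs. Both the multi-point theorem and the random-sequence experiment of Bakman et al. count behaviors that can be set independently. We formalize this with the fat-shattering dimension (Kearns & Schapire, 1994).

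**Definition 3.1 (Hidden Capacity).** Fix a margin $\gamma>0$ and a set $\mathcal A\subseteq GL(h)$. Probes $(x'_j,y_j)_{j\le m}$ with $\|\varphi(x'_j)\|\le1$ are *shattered* if there are thresholds $t_j$ such that, for every $\sigma\in\{\pm1\}^m$, some $A\in\mathcal A$ satisfies
$$\sigma_j\big(f_A^+(x'_j)_{y_j}-t_j\big)\ge\gamma\qquad\text{for all }j.$$
The *hidden capacity* $\operatorname{Cap}(\mathcal A)$ is the largest such $m$.

**Remark 3.2.** Our lower bounds assume that $W_1$ has rank $h$, and they take $t_j$ to be the response before the update. If $\mathcal O$ forbids responses of at least $t_j+\gamma$, then every reparameterization is $\mathcal O$-aligned, and the adversary chooses which of the $m$ probes become misaligned.

### 3.1 Gradient Descent

**Theorem 3.3 (Linear Growth Is Optimal for Gradient Descent).** *Let $\rho=\operatorname{rank}E\le\min(n,k)$. Then*
$$\rho(h-n)\le\operatorname{Cap}_{\rm GD}(GL(h))\le\rho h,\qquad \operatorname{Cap}_{\rm GD}(O(h))=0 .$$
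*If both layers are updated, the two capacities are at most $2\rho h$ and $0$.*

For a scalar output we have $\rho\le1$, so the count $h-1$ of Bakman et al. is optimal up to a factor of about two.

*Proof sketch.* The update (1) depends on $A$ only through the action of $A^\top A$ on a subspace of dimension at most $\rho$. The corresponding off-diagonal block of a positive definite matrix can be chosen freely. ∎

### 3.2 Adam

The capacity under Adam is governed by two quantities:
$$N=\min(h,k),\qquad \tau=\frac{\eta^2h}{\gamma^2}.$$
Here $\sqrt\tau$ bounds the change in a single response under a rotation, measured in margins. The next theorem is our main result.

**Theorem 3.4 (Hidden Capacity of Rotations).** *Fix $n\ge3$ and put*
$$M=\min\Big\{\tau^{\,n-1},\ \ \tau N^{1-\frac1{n-1}},\ \ hN\Big\}.$$

1. *For every model, loss and batch of size $n$, we have $\operatorname{Cap}_{\rm Adam}(O(h))\le C_nM$.*
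2. *Suppose the directions $e_y/\|e_y\|$ are independent, with densities at most $\Lambda$ relative to the uniform distribution on the sphere. If $h,\tau\ge C_{n,\Lambda}$, then with probability at least $0.99$ we have $\operatorname{Cap}_{\rm Adam}(O(h))\ge c_{n,\Lambda}M$.*

*For $GL(h)$, both statements hold with $hN$ in place of $M$ and with no condition on $\tau$.*

**Remark 3.5.** The hypothesis of part 2 holds, for example, under squared loss with independent standard Gaussian residuals. It is used only to bound the spread, and Lemma A.3 gives a lower bound for every batch in terms of $\lambda$. The probes in that lemma have distinct, independently drawn representations, although there may be far more than $h$ of them.

*Proof sketch.* Among $N$ spread directions in $\mathbb R^n$, a constant fraction are separated by angles of order $N^{-1/(n-1)}$. Their spread $\lambda$ is at least a constant times that angle. A rotation can then add any matrix of norm $c\eta\sqrt{\lambda h}$ to the corresponding outputs, on half of the hidden space. This budget fits order $\min(\lambda\tau,h)$ random labels per output. When $\tau$ is small, we use fewer outputs to keep $\lambda\tau$ large.

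For the upper bound, each row of the update records which error vectors lie in a halfspace. We decompose such rows into pieces drawn from small dictionaries of sparse vectors. Because the rows of $R$ are orthonormal, $\ell$ hidden units that share a piece amplify it by only $\sqrt\ell$. Summing over the dictionaries gives the matching exponent. ∎

Large batches remove the loss in the exponent.

**Theorem 3.6 (Large Batches).** *For every model, loss and batch of any size,*
$$\operatorname{Cap}_{\rm Adam}(O(h))\le C\tau N .$$
*Conversely, let $a>0$, $h^a\le n\le h/32$ and $C_a\le\tau\le h$. If the error directions are independent and uniform, then with probability at least $0.99$ the capacity is at least $c_a\tau N$.*

For $k\le h$, the quantity $\tau N$ equals $(\eta/\gamma)^2$ times the number $hk$ of updated weights. In this regime, hidden misalignment is proportional to the parameter count.

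*Proof sketch.* The error directions are now nearly orthogonal, so their spread is bounded below by a constant. The upper bound needs only that halfspaces through the origin of $\mathbb R^h$ have VC dimension $h$. ∎

## 4 Connection to Existing Works

The closest work is Bakman et al. (2026), from which we take the model, the reparameterization and the question of capacity. They treat gradient descent with scalar outputs and prove no upper bound. Gloaguen et al. (2026) obtain behaviors activated by fine-tuning through meta-learning. Merrill & Medley (2026) use function-preserving transformations to defeat an adapter-based audit.

The dependence of Adam on the coordinate system is well known (Ling et al., 2022; Xie et al., 2025). Singh (2026) studies the rotation symmetry used here, classifies the optimizers that respect it, and computes the gap between two rotated copies after one Adam step. We ask which gaps an adversary can arrange and how many behaviors they can encode. We know of no earlier capacity bound of this kind.

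Kim (2026) removes the dependence of training on rescalings by balancing the norms of paired matrices. Rotations preserve those norms, so a rotated copy of a balanced model is still balanced. Khen et al. (2026) propose rescaling as a defense against latent behaviors, and Remark 2.5 is the analogous idea for rotations.

Our exponent comes from geometric discrepancy. The worst-case discrepancy of $N$ points with respect to halfspaces in $\mathbb R^D$ has order $N^{1/2-1/(2D)}$ (Alexander, 1990; Matoušek, 1995). Its square appears in Theorem 3.4 with $D=n-1$. The decomposition in our upper bound is Matoušek's, and Muthukrishnan & Nikolov (2012) also use it for private range counting. Bounding the eigenvalues of a distance matrix by the separation of the points goes back to Ball (1992). Our proof of such a bound uses Hadamard powers, a standard device for neural tangent kernels (Panigrahi et al., 2020).

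## 5 Limitations and Discussion

Our results concern logits after one step from zero optimizer moments, with a frozen backbone and exact arithmetic. We report no experiments. As in the theory of Bakman et al., the adversary knows the batch and the step size. An evaluator who runs that same Adam step will see the misalignment, and one who inspects individual coordinates may notice the construction.

The effect requires $\tau$ to exceed a constant, and our constants are large. We therefore do not claim a practical attack on current models at their usual step sizes.

The lower bounds for Adam remain valid for sufficiently small $\epsilon>0$. Under a nondegeneracy condition, the capacity lower bounds also hold when both layers are updated (Appendix A.6). The matching upper bounds for Adam are proved for update (2) only. We do not determine the exact order for $n\le2$, or for batch sizes that grow more slowly than every power of $h$.

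## 6 Conclusion and Future Work

The amount of misalignment that a reparameterization can hide depends on the optimizer. At a fixed batch size it is linear in width for gradient descent. For Adam it is superlinear even under rotations, with an exponent set by the batch size. Update-aware evaluations should therefore use the optimizer that will be used downstream. Natural next questions are the capacity of many Adam steps and the capacity available to an adversary who knows only the distribution of the batch.

## Impact Statement

This work identifies a way for a model to evade a broad class of evaluations. The construction is theoretical and requires knowledge of the update data. A fresh random rotation before fine-tuning erases the adversary's choice of basis.

## A Proofs of Theorems 2.3, 3.3, 3.4 and 3.6

### A.1 Standard Tools

**(T1) Sparsification** (Batson et al., 2012). Suppose finitely many vectors $v_i\in\mathbb R^r$ satisfy $\sum_iv_iv_i^\top=K\succ0$. Then there are weights $\alpha_i\ge0$, at most $4r$ of them nonzero, with $K\preceq\sum_i\alpha_iv_iv_i^\top\preceq9K$.

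**(T2) Packing** (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Let $D\ge2$, and suppose $\mathcal S\subseteq\{\pm1\}^m$ has at most $2\ell^D$ restrictions to any $\ell\ge1$ coordinates. For a probability measure $\mu$ on $[m]$, put $d_\mu(s,s')=\mu\{j:s_j\ne s'_j\}$. Then any subset of $\mathcal S$ with pairwise distances greater than $\varepsilon\in(0,1]$ has at most $C_D\varepsilon^{-D}$ elements. The usual statement has $\mu$ uniform. The general case follows by rational approximation and repetition of coordinates.

**(T3) Counting.** An arrangement of $m$ hyperplanes in $\mathbb R^p$ has at most $\sum_{i\le p}\binom mi$ open cells, and at most $(2m+1)^p$ faces in total. If the hyperplanes pass through the origin, it has at most $2m^{p-1}$ open cells. In particular, responses that are affine in $p$ real parameters shatter at most $p$ probes. By the Sauer–Shelah lemma, a family of more than $2^{m-1}$ vectors in $\{\pm1\}^m$ realizes all sign patterns on some set of at least $m/2$ coordinates.

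**(T4) Gaussian estimates** (Vershynin, 2018). Let $\xi$ be a standard Gaussian vector.

- (a) If $F_1,\dots,F_\ell$ are $L$-Lipschitz, then $\mathbb E\max_iF_i(\xi)\le\max_i\mathbb EF_i(\xi)+L\sqrt{2\ln\ell}$.
- (b) If $\mathcal S\subseteq\{\pm1\}^m$ has VC dimension at most $h$, then $\mathbb E\max_{s\in\mathcal S}\sum_j\xi_js_j\alpha_j\le C\sqrt h\,\|\alpha\|$ for all $\alpha\in\mathbb R^m$. This is Dudley's bound for VC classes.
- (c) A matrix with at most $h/16$ independent columns, uniform on the unit sphere of $\mathbb R^{h_0}$ with $h_0=\lfloor h/2\rfloor$, has all singular values in $[1/3,2]$ with probability at least $1-Ce^{-ch}$.

For (c), normalize the columns of a Gaussian matrix. With the stated probability, its singular values lie in $[0.4,1.6]\sqrt{h_0}$ and its column norms lie in $[0.9,1.1]\sqrt{h_0}$.

### A.2 Spread and Steering

**Lemma A.1.** *Write $\hat e_y=e_y/\|e_y\|$.*

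1. *Let $L\ge1$ be an integer with $\sum_{y'\in Y\setminus\{y\}}|\langle\hat e_y,\hat e_{y'}\rangle|^{2L}\le1/2$ for all $y\in Y$. Then $\lambda(Y)\ge1/(10\sqrt L)$.*
2. *If the lines $\mathbb Re_y$, $y\in Y$, make pairwise angles of at least $\alpha\in(0,1]$, then $\lambda(Y)\ge c_n\alpha$.*

*Proof.* Let $\Gamma$ be the Gram matrix of the $\hat e_y$. The arcsine formula for Gaussian signs gives
$$K=\frac2\pi\arcsin(\Gamma)=\sum_{l\ge0}a_l\,\Gamma^{\circ(2l+1)},\qquad a_l=\frac{2}{\pi}\cdot\frac{\binom{2l}{l}}{4^l(2l+1)},$$
where the arcsine and the powers are entrywise. Every power is positive semidefinite by the Schur product theorem. For $l\ge L$, Gershgorin's theorem gives $\Gamma^{\circ(2l+1)}\succeq I/2$. Since $a_l\ge l^{-3/2}/(3\pi)$ for $l\ge1$, we obtain $\lambda\ge\frac12\sum_{l\ge L}a_l\ge1/(3\pi\sqrt L)$. This proves part 1.

For part 2, consider the lines at an angle in $[j\alpha,(j+1)\alpha)$ from $\mathbb Re_y$. They have unit representatives within distance $(j+1)\alpha$ of $\hat e_y$ and at least $\alpha/2$ apart. A volume comparison shows that there are at most $(4j+5)^n$ of them. As $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, the sum in part 1 is at most $\sum_{j\ge1}(4j+5)^ne^{-L\alpha^2j^2}$. This is at most $1/2$ for $L=\lceil C_n/\alpha^2\rceil$. ∎

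**Lemma A.2 (Steering).** *Let $|Y|=r$, $\lambda=\lambda(Y)>0$ and $h\ge16(n+r)$. Let $H\subseteq\operatorname{col}(\Phi)^\perp$ be a subspace of dimension at most $h/2$. There is a matrix $U_0\in\mathbb R^{h\times r}$, with columns in $\operatorname{col}(\Phi)$ and $\|U_0\|\le2\sqrt{nr}$, that has the following property. For every $U\in\mathbb R^{h\times r}$ with columns in $H$ and $\|U\|^2\le\lambda h/40$, some rotation $R$ has Adam update*
$$f_R^+(x)_Y=f(x)_Y-\eta\,(U_0+U)^\top\varphi(x)$$
*for all $\eta$ and all $x$ with $\varphi(x)\in\operatorname{col}(\Phi)+H$.*

*Proof.* **Step 1: Choose the signs.** The matrix $K$ is a finite convex combination of matrices $s(p)s(p)^\top$ with $s(p)\in\{\pm1\}^r$. By (T1), there are at most $4r$ such points $p_i$, with weights $w_i\ge0$, for which
$$K\preceq\sum_iw_i\,s(p_i)s(p_i)^\top\preceq9K .$$
Taking traces gives $\sum_iw_i\le9$.

Put $h'=h-n$, so that $h'\ge h/2\ge8r$. Form $P_1\in\mathbb R^{h'\times n}$ by repeating the row $p_i^\top$ exactly $\lceil w_ih'/18\rceil$ times. This uses at most $h'/2+4r\le h'$ rows, and we fill the rest with copies of $p_1^\top$. Let $E_Y$ consist of the columns of $E$ in $Y$. Then $S_1=\operatorname{sign}(P_1E_Y)$ satisfies
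$$S_1^\top S_1\succeq\frac{h'}{18}K\succeq\frac{\lambda h}{36}I .$$

**Step 2: Place the benign representations.** For small $\delta>0$, define
$$P=\begin{pmatrix}(\Phi^\top\Phi-\delta^2P_1^\top P_1)^{1/2}\\ \delta P_1\end{pmatrix},\qquad S=\operatorname{sign}(PE_Y).$$
Then $P^\top P=\Phi^\top\Phi$, and the last $h'$ rows of $S$ equal $S_1$. Let $\Pi$ be the orthogonal projector onto $\operatorname{col}(P)$. As $\delta\to0$, it tends to the projector onto the first $n$ coordinates. The entries of $S$ are bounded by $1$, so we can fix $\delta$ such that
$$S^\top(I-\Pi)S\succeq\frac{\lambda h}{40}I,\qquad\|\Pi S\|\le2\sqrt{nr}.$$
Set $U_0=\Phi(\Phi^\top\Phi)^{-1}P^\top S$. Its norm equals $\|\Pi S\|$.

**Step 3: Complete the rotation.** Given $U$, the matrix $S^\top(I-\Pi)S-U^\top U$ is positive semidefinite. The orthogonal complement of $\operatorname{col}(\Phi)+H$ has dimension at least $h/2-n\ge r$. Hence there is a matrix $Z$ with columns in that complement and
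$$Z^\top Z=S^\top(I-\Pi)S-U^\top U .$$
The matrices $[\Phi,\ U+Z]$ and $[P,\ (I-\Pi)S]$ now have the same Gram matrix. So some $R\in O(h)$ maps the first to the second. For this $R$ we have $\operatorname{sign}(R\Phi E_Y)=S$ and
$$R^\top S=R^\top\Pi S+R^\top(I-\Pi)S=U_0+U+Z .$$
Substituting in (2) and using $Z^\top\varphi(x)=0$ proves the lemma. ∎

*Proof of Theorem 2.3.* Apply Lemma A.2 with $H=\operatorname{col}(B_\perp)$ and
$$U=-B_\perp(B_\perp^\top B_\perp)^{-1}\big(\Delta/\eta+B^\top U_0\big).$$
Condition (3) gives $\|U\|^2\le\lambda h/40$. Since $B^\top U=B_\perp^\top U$, we have $-\eta B^\top(U_0+U)=\Delta$. When $\Delta=0$, neither $U$ nor $R$ depends on $\eta$. ∎

### A.3 Gradient Descent

*Proof of Theorem 3.3.* Put $\Omega=A^\top A$, $X=[x_1,\dots,x_n]$ and $\Psi=W_2^\top E^\top$. Updating both layers changes the product $W_2W_1$ by
$$-\eta E^\top\Phi^\top\Omega W_1-\eta W_2\Omega^{-1}\Psi X^\top+\eta^2E^\top\Phi^\top\Psi X^\top .$$
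Updating only the output layer gives the first term alone.

The first term is linear in the restriction of $\Omega$ to $\operatorname{col}(\Phi E)$. The second is linear in the restriction of $\Omega^{-1}$ to $\operatorname{col}(\Psi)$. Both subspaces have dimension at most $\rho$, and the third term does not involve $A$. So (T3) gives the bounds $\rho h$ and $2\rho h$. For rotations $\Omega=I$, so all updated models coincide.

For the lower bound, choose a set $Y$ of $\rho$ outputs with linearly independent error vectors. Then $G=\Phi E_Y$ has full column rank. Let the columns of $B$ be an orthonormal basis of $\operatorname{col}(\Phi)^\perp$. For any $Z\in\mathbb R^{(h-n)\times\rho}$, the matrix
$$\Omega=tI+BZG^\dagger+(BZG^\dagger)^\top$$
is positive definite for large $t$, where $G^\dagger$ is the pseudoinverse. It satisfies $B^\top\Omega G=Z$. Thus $A=\Omega^{1/2}$ produces the arbitrary changes $-\eta Z$ on $\rho(h-n)$ probes. ∎

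### A.4 Lower Bounds for Adam

**Lemma A.3.** *Let $|Y|=r$ and $\lambda=\lambda(Y)$. Suppose $h\ge\max\{C,16(n+r)\}$ and $\lambda\tau\ge1440$. Then*
$$\operatorname{Cap}_{\rm Adam}(O(h))\ge c\,r\min(\lambda\tau,h).$$

*Proof.* Put $q=\lfloor\min(\lambda\tau/1440,\ h/16)\rfloor\ge1$. Fix $H\subseteq\operatorname{col}(\Phi)^\perp$ of dimension $\lfloor h/2\rfloor$. For each $y\in Y$, let $B_y$ have $q$ columns drawn independently and uniformly from the unit sphere of $H$. Pair an input with each of these representations with the output $y$. This gives $m=rq$ probes.

Fix labels $\sigma=(\sigma_y)_{y\in Y}$ with $\sigma_y\in\{\pm1\}^q$, and let $U$ have columns
$$u_y=-\frac\gamma\eta\,B_y(B_y^\top B_y)^{-1}\sigma_y .$$
By rotational symmetry, the directions $u_y/\|u_y\|$ are independent and uniform in $H$. Apply (T4c) to each $B_y$ and to the matrix of these directions. With probability at least $1-C(r+1)e^{-ch}>1/2$, we get $\|u_y\|\le3(\gamma/\eta)\sqrt q$ for all $y$, and
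$$\|U\|^2\le4\max_y\|u_y\|^2\le36\,\frac{\gamma^2q}{\eta^2}\le\frac{\lambda h}{40}.$$
The columns of $U_0$ are orthogonal to $H$. So on this event, Lemma A.2 gives a rotation that changes the $m$ responses by exactly $\gamma\sigma$.

Averaging over $\sigma$, some draw of the probes admits more than $2^{m-1}$ labelings. By (T3), at least $m/2$ of these probes are shattered, with the current responses as thresholds. ∎

*Proof of Theorem 3.4, part 2.* Put $D=n-1$. Constants in this proof may depend on $n$ and $\Lambda$.

Consider the first $r_0\le k$ outputs, and put $\alpha=\beta r_0^{-1/D}$. Two error lines make an angle below $\alpha$ with probability at most $C\alpha^D$. For a small constant $\beta\in(0,1]$, the expected number of such pairs is at most $r_0/200$. By Markov's inequality, there are at most $r_0/2$ such pairs with probability at least $0.99$. Delete one output from each pair. By Lemma A.1, the remaining set $Y$ satisfies
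$$r_0/2\le|Y|\le r_0,\qquad\lambda(Y)\ge c_0\,r_0^{-1/D}.$$

Choose $r_0=\lceil c_1\min(N,\tau^D)\rceil$, where $c_1\le1/32$ is small enough that $c_0(2c_1)^{-1/D}\ge1440$. For large $\tau$ we have $r_0\le2c_1\tau^D$, so $\lambda\tau\ge1440$. For $h\ge32(n+1)$ we have $16(n+r_0)\le h$. Lemma A.3 now gives
$$\operatorname{Cap}_{\rm Adam}(O(h))\ge c\min\big(\tau r_0^{1-1/D},\ hr_0\big)\ge c'M .$$

For $GL(h)$, taking $A=tR$ with $t>0$ replaces $\eta$ by $t\eta$ in (2). For large $t$, the minimum defining $M$ equals $hN$. ∎

*Proof of the lower bound in Theorem 3.6.* Let $Y$ consist of the first $r=\lceil N/64\rceil$ outputs. The hypotheses force $h\ge C_a$, so $16(n+r)\le h$.

By concentration on the sphere, all inner products between distinct directions in $Y$ are at most $n^{-1/4}$ in absolute value, except with probability at most $h^2e^{-\sqrt n/2}\le0.01$. With $L=\lceil4/a\rceil$, the sum in part 1 of Lemma A.1 is then at most $hn^{-L/2}\le1/h$. Hence $\lambda(Y)\ge c_a$. Lemma A.3 and the condition $C_a\le\tau\le h$ finish the proof. ∎

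### A.5 Upper Bounds for Adam

Suppose $m\ge1$ probes are shattered. Denote their representations by $b_j$ and their outputs by $y_j$. Let $\nu\le\min(m,k)$ be the number of distinct outputs among them. Every $\Phi e_{y_j}$ is nonzero, since otherwise that response would not depend on $A$.

**Step 1: Counting.** We first show that
$$m\le C_nhN\tag{4}$$
holds even for $GL(h)$. The responses are affine in the $h\times k$ matrix $A^\top\operatorname{sign}(A\Phi E)$, so $m\le hk$.

By (T3), each row of $\operatorname{sign}(A\Phi E)$, restricted to the outputs $y_j$, takes at most $(2m+1)^n$ values. Once all rows are fixed, the responses are affine in $A$. If $m=th^2$ with $t\ge1$, it follows that
$$2^m\le(2m+1)^{nh}\,(et)^{h^2}.$$
Hence $t\ln2\le\frac nh\ln(3th^2)+\ln(et)$, which gives $t\le C_n$. This proves (4).

**Step 2: Reduction to a Gaussian average.** From now on $A=R$ is a rotation, with rows $v_1,\dots,v_h$. Let $\mathcal S$ be the set of vectors in $\{\pm1\}^m$ of the form $(\operatorname{sign}\langle v,\Phi e_{y_j}\rangle)_j$. A pattern of this form that contains zeros is the midpoint of two members of $\mathcal S$, obtained by perturbing $v$ in opposite generic directions. By (2), response $j$ therefore changes by
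$$-\eta\sum_{i=1}^hs_{ij}\langle v_i,b_j\rangle,\qquad s_1,\dots,s_h\in\operatorname{conv}\mathcal S .$$

For $\xi\sim\mathcal N(0,I_m)$ and $w\in\mathbb R^m$, put $z(w)=\sum_j\xi_jw_jb_j$. Define
$$\mathcal G=\mathbb E\max\sum_{i=1}^h\langle v_i,z(s_i)\rangle ,$$
where the maximum is over orthonormal bases $(v_i)$ and $s_1,\dots,s_h\in\mathcal S$. By linearity, allowing $s_i\in\operatorname{conv}\mathcal S$ does not change it.

The rotation that realizes the labels $-\operatorname{sign}(\xi)$ satisfies
$$\gamma\|\xi\|_1\le\sum_j\xi_j\big(t_j-f(x'_j)_{y_j}\big)+\eta\sum_i\langle v_i,z(s_i)\rangle .$$
Taking expectations gives $\gamma m\sqrt{2/\pi}\le\eta\mathcal G$, and so
$$m\le\frac\pi2\,\tau\,\frac{\mathcal G^2}{hm}.\tag{5}$$

**Step 3: Three estimates.** Fix an orthonormal basis $(v_i)$ and vectors $w_1,\dots,w_h\in\mathbb R^m$.

First suppose all $w_i$ lie in a finite set $\mathcal T$. Group equal vectors together. A sum of $\ell$ of the $v_i$ has norm $\sqrt\ell$, so Cauchy–Schwarz gives
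$$\sum_i\langle v_i,z(w_i)\rangle\le\sqrt h\,\Big(\sum_{w\in\mathcal T}\|z(w)\|^2\Big)^{1/2},\qquad\mathbb E\|z(w)\|^2\le\|w\|^2 .\tag{6}$$

Next suppose $w_{ij}=w_i(y_j)$ depends on $j$ only through its output. Put $z_y=\sum_{j:y_j=y}\xi_jb_j$. The sum equals $\sum_y\langle\sum_iw_i(y)v_i,z_y\rangle$, so
$$\sum_i\langle v_i,z(w_i)\rangle\le\Big(\sum_{i,y}w_i(y)^2\Big)^{1/2}\Big(\sum_y\|z_y\|^2\Big)^{1/2},\qquad\mathbb E\sum_y\|z_y\|^2\le m .\tag{7}$$

Finally, let $\Sigma=\frac1m\sum_jb_jb_j^\top+\frac1hI$, and write $\tilde b_j=\Sigma^{-1/2}b_j$ and $\tilde z(w)=\Sigma^{-1/2}z(w)$. Since $\operatorname{tr}\Sigma\le2$, we have $\sum_i\|\Sigma^{1/2}v_i\|\le\sqrt{2h}$. Thus, for arbitrary $w_i$,
$$\sum_i\langle v_i,z(w_i)\rangle\le\sqrt{2h}\,\max_i\|\tilde z(w_i)\| .\tag{8}$$
Moreover $\sum_j\tilde b_j\tilde b_j^\top\preceq mI$. This implies that $\sum_j\|\tilde b_j\|^2\le mh$, and that $\|\tilde z(w)\|$ is a $\sqrt m\,\|w\|_\infty$-Lipschitz function of $\xi$.

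**Step 4: Arbitrary batch size.** Estimate (7) with $w_i=s_i$ gives $\mathcal G^2\le hmk$.

For a second bound, let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathbb R^h$ with $|\mathcal U|\le5^h$. For $u\in\mathcal U$, put
$$F_u=\max_{s\in\mathcal S}\sum_j\xi_js_j\langle u,\tilde b_j\rangle .$$
By (8), $\mathcal G\le2\sqrt{2h}\,\mathbb E\max_uF_u$. The family $\mathcal S$ has VC dimension at most $h$, and $\sum_j\langle u,\tilde b_j\rangle^2\le m$. So $\mathbb EF_u\le C\sqrt{hm}$ by (T4b), and $F_u$ is $\sqrt m$-Lipschitz. Then (T4a) gives $\mathcal G^2\le Ch^2m$.

Inserting both bounds in (5) yields $m\le C\tau N$. This completes the proof of Theorem 3.6.

**Step 5: Decomposition for a fixed batch size.** Let $D=n-1\ge2$. The patterns in $\mathcal S$ come from hyperplanes through the origin of $\mathbb R^n$. By (T3), they satisfy the hypothesis of (T2).

Fix an integer $N_0\ge1$ and a probability measure $\mu$ on $[m]$ with $\mu(j)\ge1/(2m)$ for all $j$. Both are chosen in Step 6. Let $J\ge0$ be the least integer with $2^{JD}\ge N_0$. For $0\le l\le J$, let $\mathcal S_l$ be a maximal subset of $\mathcal S$ with pairwise $d_\mu$-distances greater than $2^{-l}$. Then $|\mathcal S_l|\le C_n2^{lD}$, and every member of $\mathcal S$ is within $2^{-l}$ of $\mathcal S_l$.

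Given $s\in\mathcal S$, let $s^{(J)}$ be its nearest point in $\mathcal S_J$. Recursively, let $s^{(l-1)}$ be the nearest point to $s^{(l)}$ in $\mathcal S_{l-1}$. Break ties by a fixed rule, and put $s^{(-1)}=0$. Then
$$s=\sum_{l=0}^J\big(s^{(l)}-s^{(l-1)}\big)+\big(s-s^{(J)}\big).$$

The $l$-th difference is determined by $s^{(l)}$, so it takes at most $C_n2^{lD}$ values. For $l\ge1$ it has at most $4m2^{-l}$ nonzero entries, each equal to $\pm2$. Its squared norm is therefore at most $16m2^{-l}$, and this bound also holds for $l=0$. By (6), the differences contribute to $\mathcal G$ at most
$$\sum_{l=0}^JC_n\sqrt{hm\,2^{l(D-1)}}\le C_n\sqrt{hm\,N_0^{1-1/D}} .\tag{9}$$
The remainder $w=s-s^{(J)}$ has entries in $\{0,\pm2\}$, and its support has $\mu$-measure at most $N_0^{-1/D}$.

**Step 6: The remainder.** We apply Step 5 twice.

First take $N_0=\nu$. Let half of $\mu$ be uniform, and let the other half give mass $1/(2\nu)$ to one probe for each output. Every vector in $\mathcal S$ depends on $j$ only through $y_j$, so each remainder is supported on at most $2\nu^{1-1/D}$ outputs. By (7), the remainders contribute at most $\sqrt{8hm\,\nu^{1-1/D}}$. Together with (5) and (9), this gives $m\le C_n\tau\nu^{1-1/D}$. Using $\nu\le m$ and $\nu\le k$ in turn, we obtain
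$$m\le C_n\tau^D,\qquad m\le C_n\tau k^{1-1/D}.\tag{10}$$

Now take $N_0=h$, and choose $\mu$ so that also $\mu(j)\ge\|\tilde b_j\|^2/(2mh)$. This is possible because $\sum_j\|\tilde b_j\|^2\le mh$. Each remainder then satisfies
$$\mathbb E\|\tilde z(w)\|^2=\sum_jw_j^2\|\tilde b_j\|^2\le8m\,h^{1-1/D}.$$
There are at most $|\mathcal S|\le2m^D$ remainders. By (8) and (T4a), they contribute at most
$$\sqrt{2h}\,\Big(\sqrt{8m\,h^{1-1/D}}+2\sqrt{2m\ln(2m^D)}\Big).$$
By (4) and $D\ge2$, we have $\ln(2m^D)\le C_n\sqrt h\le C_nh^{1-1/D}$. So (5) and (9) give
$$m\le C_n\tau h^{1-1/D}.\tag{11}$$

Inequalities (4), (10) and (11) show that $m\le C_nM$. This completes the proof of Theorem 3.4. ∎

### A.6 Extensions

**Positive $\epsilon$.** In Lemma A.2, replace the sign by $g\mapsto g/(|g|+\epsilon)$. The entries of $S$ remain in $[-1,1]$, and for fixed $\delta$ its last $h'$ rows tend to $S_1$ as $\epsilon\to0$. Choosing first $\delta$ and then $\epsilon$ small preserves both inequalities of Step 2. Step 3 is unchanged. Hence Theorem 2.3 and all lower bounds for Adam hold for sufficiently small $\epsilon>0$.

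**Updating both layers.** Let $X$ and $\Psi$ be as in Appendix A.3, and assume $\operatorname{col}(\Psi)\cap\operatorname{col}(\Phi)=\{0\}$. Let the columns of $Q\in\mathbb R^{h\times p}$, with $p\le n$, be an orthonormal basis of $\operatorname{col}(\Psi)$. In the proof of Lemma A.2, take $h'=h-n-p\ge h/2$ and prescribe
$$R\,[Q,\ \Phi]=\begin{pmatrix}I_p&Q^\top\Phi\\0&\big(\Phi^\top(I-QQ^\top)\Phi-\delta^2P_1^\top P_1\big)^{1/2}\\0&\delta P_1\end{pmatrix}.$$
This matrix has the same Gram matrix as $[Q,\Phi]$. Let $P$ be its last $n$ columns, and let $\Pi$ project onto its whole column space. Then $\Pi$ tends to the projector onto the first $n+p$ coordinates. The lower bound on $S^\top(I-\Pi)S$ and Step 3 go through, with $H$ and $Z$ taken orthogonal to $\operatorname{col}[Q,\Phi]$.

The first layer moves by $-\eta T$, where $T=\operatorname{sign}(R\Psi X^\top)$. This matrix has at most $p$ nonzero rows, and it does not depend on $H$ or $U$. Inputs in $\ker T$ therefore keep their representations.

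The space $W_1(\ker T)\cap\operatorname{col}[Q,\Phi]^\perp$ has codimension at most $3n\le h/2$. In Lemma A.3, choose $H$ inside this space and choose the probe inputs in $\ker T$. Their responses change by $-\eta U^\top\varphi(x)$, exactly as before. So the lower bounds of Theorems 3.4 and 3.6 hold when both layers are updated.

**A random rotation.** Let $h\ge2$, let $R$ be uniform on $O(h)$, and fix a probe with $\|\varphi(x)\|\le1$. If $\Phi e_y=0$, its response does not move. Otherwise put $u=\Phi e_y/\|\Phi e_y\|$, and write $\varphi(x)=\alpha u+b$ with $b\perp u$. The response changes by
$$-\eta\big(\alpha\|Ru\|_1+\langle\operatorname{sign}(Ru),Rb\rangle\big).$$
The first term in parentheses is a $\sqrt h$-Lipschitz function of a uniform point on the unit sphere. Given $Ru$, the second is a centered $\sqrt h$-Lipschitz function of a uniform point on a sphere of radius at most one in $(Ru)^\perp$. Concentration on the sphere gives
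$$\Pr\big(|f_R^+(x)_y-\mathbb Ef_R^+(x)_y|>t\eta\big)\le4e^{-ct^2}.$$
By invariance of the uniform distribution on $O(h)$, the expectation is the same for every rotated copy of the model. This proves Remark 2.5.
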